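# A Converse to Laminar Regret Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual regret minimization and its generalization, laminar regret decomposition, minimize regret by running an arbitrary regret minimizer at each decision point. They rely on a tree, on losses weighted by reach, and on particular local losses. We ask how much of this is forced. We allow any continuous map from local decisions to outcomes that distinguishes interior strategies, and any rule that computes convex Lipschitz local losses from the current loss and strategy. We prove that some rule turns sublinear local regret into sublinear overall regret if and only if the outcomes come from a *nested Markov process*, a hierarchy of controlled Markov chains. Hierarchies of every depth are needed. For linear losses and interior strategies the rule is unique up to normalization, so on trees it is the counterfactual loss. For finite processes, with or without perfect recall, we show that scaled extensions capture every case, and we give a polynomial-time test.

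## Introduction

*Counterfactual regret minimization (CFR)* (Zinkevich et al. 2007) underlies most practical solvers for imperfect-information games. Farina, Kroer, and Sandholm (2019) recast it as *laminar regret decomposition (LRD)*. They consider a tree of convex decision sets and losses $\sum_j\pi_j(x)\ell_j(x_j)$, where $\pi_j$ is the reach of decision point $j$. They construct a local loss for each decision point and show that sublinear local regrets imply sublinear overall regret, whatever algorithms produce them.

Similar guarantees hold for Markov decision processes (MDPs) (Even-Dar, Kakade, and Mansour 2009), well-formed imperfect-recall games (Lanctot et al. 2012), scaled extensions (Farina et al. 2019), and decision problems on acyclic graphs (Carminati et al. 2026). These are all sufficient conditions. The known counterexamples show that CFR's own local losses fail in particular games (Lanctot et al. 2012; Bošanský et al. 2016), which leaves open whether other local losses would succeed. Perfect recall is necessary for behavioral and mixed strategies to be equivalent (Kuhn 1953; Heymann, De Lara, and Chancelier 2021). That result concerns the distribution over complete histories, however, and we will see that equivalence of outcomes does not suffice for local learning.

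In this paper we ask for the converse of LRD. *Suppose only that local regret minimization works. What must the process, the losses, and the local losses be?* We assume no tree, no order of moves, and no notion of reach. To our knowledge, no necessary and sufficient condition was known.

Our answer has two parts. First, the qualitative guarantee alone produces reach weights, a convex sequence form, and the quantitative bound of LRD. It also determines the local losses for linear objectives. The proof begins with a duality step, in the spirit of Nadav and Roughgarden (2010), and then shows that the dual multipliers are unique and affine in the outcome.

Second, we classify all reach weights whose sequence form is convex. For simplexes with reaches bounded away from zero, the connection with discounted MDPs is known from the theory of hidden Minkowski matrices (Morris and Lawrence 1989; Morris 2012; Klaus 2014). But reaches vanish even in trees. We show that once they may vanish, a single Markov chain is no longer enough, and the exact class consists of hierarchies of chains.

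## Regret Minimization

Let $\mathcal J$ be a set of $m$ decision points. Each $j$ has a compact convex set $X_j\subseteq\Delta_{n_j}$ with more than one point. Let $X=\prod_jX_j$, let $D=\dim X$, and let $X^\circ$ be the relative interior of $X$.

An *outcome map* is a continuous function $\phi:X\to\mathbb R^d$. Its *linear losses* are $\ell_g(x)=\langle g,\phi(x)\rangle$ for $\|g\|_2\le1$. A *loss family* $\mathcal L$ is a uniformly bounded set of continuous functions on $X$ that contains the linear losses. We call $\phi$ *identifiable* if
$$u\in X^\circ,\quad x\in X,\quad \phi(x)=\phi(u)\quad\Longrightarrow\quad x=u .$$
This holds, for example, whenever the outcome records the expected use of each action and interior strategies reach every decision point.

A *local rule* assigns to each $(\ell,x)\in\mathcal L\times X$ convex functions $h_j^{\ell,x}:X_j\to\mathbb R$, all Lipschitz with a common constant. The dependence on $(\ell,x)$ is otherwise arbitrary. For a sequence $(\ell^t,x^t)$, write $h_j^t=h_j^{\ell^t,x^t}$ and
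$$R^T(u)=\sum_{t\le T}\big(\ell^t(x^t)-\ell^t(u)\big),\qquad R^T=\max_{u\in X}R^T(u),\qquad \hat R_j^T=\max_{v\in X_j}\sum_{t\le T}\big(h_j^t(x_j^t)-h_j^t(v)\big).$$
The rule is *sound* if, along every sequence, $\hat R_j^T\le o(T)$ for all $j$ implies $R^T\le o(T)$. This is the property in Corollary 1 of Farina, Kroer, and Sandholm (2019).

## Sequential Decision Making without a Tree

Let $E_j$ be the linear span of $X_j$ and $C_j$ the cone it generates. We write $E_S,C_S$ for the products over $j\in S$, and $E,C$ when $S=\mathcal J$. Thus $\dim E=D+m$. Interiors of cones are taken in these spaces, and $|z|$ denotes the sum of the entries of $z$.

A *reach function* is any continuous $\pi:X\to\mathbb R_{\ge0}^m$ whose entries are positive on $X^\circ$. Its *sequence form* is $\mu(x)=(\pi_j(x)x_j)_j\in C$. We call $\pi$ *convex* if the set $\mu(X)$ is convex. A loss is *separable* if
$$\ell(x)=\sum_j\pi_j(x)\,\ell_j(x_j)$$
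with convex Lipschitz $\ell_j$.

### Nested Markov processes

A *hierarchy* is a rooted tree whose leaves are the decision points and whose internal nodes have at least two children. We identify a node with its set of leaves, and call its children its *parts*. The hierarchy describes time scales, not an order of play.

A *nested Markov process* consists of a hierarchy, a linear function $q_{PQ}$ on $E_P$ for each ordered pair of distinct siblings $P,Q$, and a linear function $\tau$ on $E$. It defines probability vectors $z^S(x)\in C_S$ from the leaves upward.

- At a leaf, $z^{\{j\}}(x)=x_j$.
- At an internal node $S$, consider the continuous-time chain on the parts of $S$ with rates $q_{PQ}(z^P(x))$. We require nonnegative rates and exactly one recurrent class for all $x\in X$, and irreducibility for $x\in X^\circ$. With $\sigma$ its stationary distribution, set $z^S(x)=(\sigma_Pz^P(x))_P$.
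- At the root, we require $\tau(z^{\mathcal J}(x))>0$ on $X$, and set $\mu(x)=z^{\mathcal J}(x)/\tau(z^{\mathcal J}(x))$.

The reach function of the process is $\pi_j=|\mu_j|$. Informally, the process mixes within each part before moving between parts, as in singularly perturbed MDPs (Abbad, Filar, and Bielecki 1992), and $\tau$ fixes the unit of time.

As an illustration, a decision tree with root $r$ is a process with one level. Let $t_j$ count the decision points in the subtree at $j$. Move from $j$ to a decision point $k$ that immediately follows action $a$ at rate $t_kx_{j,a}$. From $j\ne r$, also return to $r$ at the rate that makes the total exit rate $t_j$. Stationarity gives $\sigma_k=\sigma_jx_{j,a}$, so $\tau(z)=|z_r|$ recovers the usual reach.

We can now state our characterization. Let $\mathcal A$ be the space of functions on $X$ spanned by $1$ and the coordinates of $\phi$.

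**Theorem 1.** *For an identifiable outcome map, the following are equivalent.*

*(a) Some local rule is sound for the linear losses.*

*(b) $\phi$ is a linear function of the sequence form of a nested Markov process.*

*(c) $\dim\mathcal A=D+1$, and for each $j$ there is a nonzero $f_j\in\mathcal A$ with $f_j\,x_{j,a}\in\mathcal A$ for every action $a$.*

The next three sections prove it.

## Laminar Regret Decomposition

We first show that LRD needs only a convex sequence form.

**Lemma 1.** *Let $\pi$ be a reach function and $H$ the affine hull of $\mu(X)$. Then $\pi$ is convex if and only if $\dim H\le D$. In that case $\dim H=D$, $0\notin H$, and $\mu(X)=H\cap C$. Moreover, if $H$ is described by $m$ equations $\sum_jB_jz_j=b$, then the matrix $B(x)$ with columns $B_jx_j$ is invertible for every $x\in X$.*

*Proof.* The map $\mu$ is a homeomorphism from $X^\circ$ onto $K=\mu(X)\cap\operatorname{int}C$, with inverse given by normalizing each block. The set $K$ is dense in $\mu(X)$. If $\mu(X)$ is convex, then $K$ contains a nonempty open subset of $H$, so $\dim H=D$ by invariance of domain.

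Conversely, let $\dim H\le D$. Invariance of domain shows that $\dim H=D$ and that $K$ is open in $H$. Since $\mu(X)$ is compact, $K$ is also closed in the connected set $H\cap\operatorname{int}C$. The two sets are therefore equal, and taking closures gives $\mu(X)=H\cap C$.

Let $x\in X^\circ$. A positive solution of $B(x)s=b$ gives a point of $K$ that normalizes to $x$, so $s=\pi(x)$. Hence $\pi(x)$ is an isolated solution, $B(x)$ is invertible, and $b\ne0$.

Now suppose that $B(x)$ is singular. Choose such an $x$ whose set $S$ of non-interior components is as small as possible. By Cramer's rule, $\pi_k(y)\det B(y)$ does not depend on $y_k$. For $k\in S$, replace $x_k$ by an interior point $v$. The determinant becomes nonzero, so $\pi_k(v,x_{-k})=0$. Letting $v\to x_k$ gives $\pi_k(x)=0$.

Replace all components in $S$ by interior points to obtain $x'\in X^\circ$. Then $B(x')\pi(x)=b$, so $\pi(x')=\pi(x)$ has a zero entry. This is a contradiction. ∎

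Since $0\notin H$, some linear function $\tau$ equals $1$ on $H$. Every affine function of $\mu(x)$ is therefore a linear function of $\mu(x)$.

For a separable loss $\ell$ and a strategy $x$, let $V$ solve $B(x)^\top V=(\ell_j(x_j))_j$. Define the *laminar losses*
$$\hat\ell_j(v)=\ell_j(v)-\langle V,B_jv\rangle,\qquad\text{so that }\hat\ell_j(x_j)=0 .$$
On a tree with its usual flow equations, $V_j$ is the value of the subtree at $j$, and these are the local losses of Farina, Kroer, and Sandholm (2019), shifted by constants. The next identity is the analogue of their decomposition and of the performance difference lemma (Kakade and Langford 2002).

**Lemma 2.** *If $\pi$ is convex and $\ell$ is separable, then for all $x,u\in X$,*
$$\ell(x)-\ell(u)=\sum_j\pi_j(u)\big(\hat\ell_j(x_j)-\hat\ell_j(u_j)\big).\tag{1}$$

*Proof.* Since $B(u)\pi(u)=b$, we have $\sum_j\pi_j(u)\hat\ell_j(u_j)=\ell(u)-\langle V,b\rangle$. Setting $u=x$ gives $\langle V,b\rangle=\ell(x)$. ∎

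The matrices $B(x)^{-1}$ are bounded on the compact set $X$. Thus, when the $\ell_j$ are uniformly bounded and uniformly Lipschitz, the laminar losses form a local rule. Summing (1) over time shows that it is sound.

## Every Sound Rule Is Laminar

We now recover the reach function from soundness alone.

**Theorem 2.** *Let $\phi$ be identifiable, and let a local rule be sound for $\mathcal L$. There is a convex reach function $\pi$ such that $\mu$ and $\phi$ are affine functions of each other, and*
$$\ell(x)-\ell(u)\le\sum_j\pi_j(u)\big(h_j^{\ell,x}(x_j)-h_j^{\ell,x}(u_j)\big)\tag{2}$$
*for all $\ell\in\mathcal L$ and $x,u\in X$. In particular, $R^T\le\max_u\sum_j\pi_j(u)\hat R_j^T$.*

*Proof.* For $w\in C$ define
$$r(\ell,x;w)=\sum_{j:\,w_j\ne0}|w_j|\Big(h_j^{\ell,x}(x_j)-h_j^{\ell,x}\big(w_j/|w_j|\big)\Big).$$
This function is continuous, concave, and positively homogeneous in $w$, hence superadditive. Say that $x$ *fits* $w$ if $w_j=|w_j|x_j$ for all $j$. Every $w$ is fit by some $x$, and then $r(\ell,x;w)=0$.

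Call $w$ an *$\eta$-multiplier for $u$* if
$$\ell(x)-\ell(u)\le\eta+r(\ell,x;w)\qquad\text{for all }\ell,x .$$
If $x$ fits such a multiplier, the linear losses give
$$\|\phi(x)-\phi(u)\|_2\le\eta.\tag{3}$$

*Step 1: soundness is uniform.* Fix $u$ and $\eta>0$. We claim that there is a $\delta>0$ such that every finite sequence with all $\hat R_j^T\le\delta T$ has $R^T(u)\le\eta T$.

Otherwise, for each $k$ take a counterexample for $\delta=1/k$, of length $N_k$. Concatenate these sequences, repeating the $k$th until the elapsed time is at least $kN_{k+1}$. At any time $T$, the unfinished copy has length $o(T)$. Local regret is subadditive under concatenation, and all per-round regrets are bounded. Hence $\hat R_j^T\le o(T)$ for every $j$, while $R^T(u)\ge\eta T-o(T)$. This contradicts soundness.

*Step 2: approximate multipliers exist.* Let $\beta$ bound all differences $|\ell(x)-\ell(u)|$, and let $W=\{w\in C:|w|\le\beta/\delta\}$. For every finite sequence, some $w\in W$ makes the average of
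$$\ell^t(x^t)-\ell^t(u)-r(\ell^t,x^t;w)$$
at most $\eta$. If all local regrets are at most $\delta T$, take $w=0$. If $\hat R_j^T>\delta T$, put mass $\beta/\delta$ on the best decision in hindsight at $j$.

By approximation, the same holds for every finitely supported distribution over pairs $(\ell,x)$. The expression is affine in the distribution, and continuous and convex on the compact convex set $W$. The minimax theorem (Fan 1953) therefore gives one $w\in W$ that works for all pairs. This is an $\eta$-multiplier for $u$.

*Step 3: exact multipliers exist.* Take $(1/n)$-multipliers for $u$. If a subsequence converges, its limit is a $0$-multiplier. Otherwise, dividing by their norms and passing to a limit gives $w^0\in C\setminus\{0\}$ with $r(\ell,x;w^0)\ge0$ for all $\ell,x$.

Choose $j$ with $w_j^0\ne0$, and $u'\in X^\circ$ with $u'_j\ne w_j^0/|w_j^0|$. If $w$ is an $\eta$-multiplier for $u'$, superadditivity shows that so is $w+sw^0$ for every $s\ge0$. Take strategies fitting these multipliers, and let $s\to\infty$ and then $\eta\to0$. By (3) and compactness, we obtain $x$ with $\phi(x)=\phi(u')$ and $x_j=w_j^0/|w_j^0|$. This contradicts identifiability.

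*Step 4: the multipliers are unique.* Call $(p,w)\in\mathbb R^d\times C$ *valid* if $\langle g,\phi(x)-p\rangle\le r(\ell_g,x;w)$ for all $g,x$. Valid pairs form a convex set. If $(p,w)$ is valid and $x$ fits $w$, then $\phi(x)=p$.

Let $u\in X^\circ$, and let $(\phi(u),w)$ be valid. Only $u$ can fit $w$, so $w_j=s_ju_j$ with $s_j>0$ for every $j$. Fix $j$, a strategy $u'\in X^\circ$ with $u'_j\ne u_j$, and a valid pair $(\phi(u'),w')$. Write $w'_j=s'u'_j$.

The strategy $y$ that fits $(w+w')/2$ is interior and has outcome $(\phi(u)+\phi(u'))/2$. By identifiability, it does not depend on the choice of $w$. Its component
$$y_j=\frac{s_ju_j+s'u'_j}{s_j+s'}\tag{4}$$
determines $s_j$. Thus $w$ is unique, and it is the $0$-multiplier from Step 3. Setting $\pi_j(u)=s_j$ gives (2) for $u\in X^\circ$.

*Step 5: the multipliers are affine.* The set $\{(\phi(u),\mu(u)):u\in X^\circ\}$ consists exactly of the valid pairs with $w\in\operatorname{int}C$, so it is convex. Each of its two coordinates determines the other, and a function with a convex graph is affine. These affine relations extend $\mu$ continuously to $X$. The set $\mu(X)$ is the closure of the convex set $\mu(X^\circ)$, and (2) extends by continuity. ∎

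Thus a rule that preserves sublinear regret automatically preserves its rate. The theorem also constrains the losses and the rule itself.

**Corollary 1.** *In Theorem 2:*

1. *Any reach function whose sequence form is affine in $\phi$ equals $\pi$ up to a constant factor at each decision point.*
2. *Every $\ell\in\mathcal L$ is a convex function of the sequence form.*
3. *If (2) is an equality for some $x$ and all $u$, then $\ell$ is separable.*
4. *If $\ell$ is separable and $x\in X^\circ$, then $h_j^{\ell,x}(v)-h_j^{\ell,x}(x_j)\le\hat\ell_j(v)$ on $X_j$. Equality holds if $\ell$ is a linear loss.*

*Proof.* For (1), any such reach function satisfies (4) with its own weights. This fixes $\pi_j(u)/\pi_j(u')$ for interior strategies with $u_j\ne u'_j$. The remaining pairs can be compared through a third strategy.

For (2), let $\mu(x)=\lambda\mu(u)+(1-\lambda)\mu(u')$. Averaging inequality (2) and using concavity of $r$ gives
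$$\ell(x)-\lambda\ell(u)-(1-\lambda)\ell(u')\le r(\ell,x;\mu(x))=0 .$$

For (3), solve the equality for $\ell(u)$, and write the constant $\ell(x)$ as $\ell(x)\tau(\mu(u))$.

For (4), compare identity (1) with inequality (2) at $u=(v,x_{-j})$ for interior $v$, and extend by continuity. If $\ell$ is linear, then $\hat\ell_j$ is affine. A convex function that lies below an affine function and touches it at a relative interior point equals it. ∎

## Classification of Convex Reach Functions

It remains to determine which reach functions are convex.

**Theorem 3.** *A reach function is convex if and only if it is the reach function of a nested Markov process.*

*Proof.* Let $F_S(x)=\{(s_jx_j)_{j\in S}:s\in\mathbb R^S\}$, and let $F=F_{\mathcal J}$. For a node $S$ of a nested process, let $L_S\subseteq E_S$ be defined by the *balance equations*
$$\sum_{Q\ne P}q_{QP}(z_Q)=\sum_{Q\ne P}q_{PQ}(z_P).\tag{5}$$
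Here $P$ ranges over the nodes strictly below $S$, and $Q$ over the siblings of $P$. The balance equations of a chain have a one-dimensional solution space exactly when it has one recurrent class. Induction on the hierarchy therefore gives
$$L_S\cap F_S(x)=\mathbb R\,z^S(x)\qquad\text{for all }x\in X.\tag{6}$$
Every point of $C$ lies in some $F(x)$. Hence $\mu(X)=\{z\in L_{\mathcal J}\cap C:\tau(z)=1\}$, which is convex.

Conversely, let $\pi$ be convex, and let $L$ be the linear span of $\mu(X)$. By Lemma 1, $L$ has codimension $m-1$ in $E$, and
$$L\cap F(x)=\mathbb R\,\mu(x)\qquad\text{for all }x\in X.\tag{7}$$

We build the hierarchy by merging. We maintain a partition $\mathcal P$ of $\mathcal J$, with a hierarchy and rates satisfying our requirements on each block, such that
$$L\subseteq Z:=\prod_{P\in\mathcal P}L_P .$$
The partition into singletons qualifies. We show that some blocks can be merged whenever $k=|\mathcal P|\ge2$.

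*Step 1: count the remaining equations.* Let $Y$ be the space of linear functions on $Z$ that vanish on $L$. By (6), $Z\cap F(x)$ has dimension $k$. Thus $Z$ has codimension at least $m-k$, and $\dim Y\le k-1$. By (7), the common zeros of $Y$ in $Z\cap F(x)$ form a line. Consequently $\dim Y=k-1$, and restriction to $Z\cap F(x)$ is injective on $Y$ for every $x$.

*Step 2: find an equation for each block.* For $P\in\mathcal P$, the set
$$U_P=\{z\in Z: z_P=0,\ z_Q\in\operatorname{int}C_Q\text{ for all }Q\ne P\}$$
is nonempty, convex, and relatively open. Each of its points lies in $F(x)$ for some $x\in X^\circ$, and is not a multiple of $\mu(x)$. So $U_P$ misses $L$. By separation (Rockafellar 1970, Theorem 11.2), some $y^P\in Y$ is strictly positive on $U_P$.

Write $y^P(z)=\sum_Qy^P_Q(z_Q)$. For $Q\ne P$, letting the other blocks tend to zero shows that $y^P_Q\ge0$ on $L_Q\cap\operatorname{int}C_Q$. This set is open in $L_Q$. Hence either $y^P_Q=0$, or $y^P_Q(z^Q(x))>0$ for all $x\in X^\circ$. In both cases $y^P_Q(z^Q(x))\ge0$ on all of $X$.

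*Step 3: choose the blocks to merge.* Fix $x^0\in X^\circ$ and set $G_{PQ}=y^P_Q(\mu_Q(x^0))$. The off-diagonal entries of $G$ are nonnegative. Its rows sum to zero because $\mu(x^0)\in L$. Each row has a positive off-diagonal sum because $y^P>0$ on $U_P$. Thus $G$ generates a Markov chain with no absorbing state.

The $k$ functions $y^P$ are linearly dependent, say $\sum_Pc_Py^P=0$ with $c\ne0$. Then $c^\top G=0$, so $c$ is a linear combination of the stationary distributions of the recurrent classes of $G$. After a change of sign, $c$ is strictly positive on some recurrent class $\mathcal R$, which has at least two elements.

If $P$ is recurrent and $Q$ is outside its class, then $G_{PQ}=0$, so $y^P_Q=0$ by Step 2. Also, $c$ vanishes on transient states. The dependence therefore splits by class, and
$$\sum_{P\in\mathcal R}c_Py^P=0.\tag{8}$$

*Step 4: define the rates.* For distinct $P,Q\in\mathcal R$, let $q_{QP}$ be a linear extension of $c_Py^P_Q$ to $E_Q$. By (8), $c_Py^P_P=-\sum_{Q\in\mathcal R\setminus\{P\}}q_{PQ}$ on $L_P$. Thus $c_Py^P=0$ is exactly the balance equation (5) at $P$, and it holds on $L$.

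By Step 2, the rates are nonnegative. At interior strategies their graph is the reverse of the graph of $G$ on $\mathcal R$, so the new chain is irreducible.

The functions $y^P$ with $P\in\mathcal R$ span a space of dimension $|\mathcal R|-1$. Indeed, they satisfy (8), and the restriction of $G$ to $\mathcal R$ has that rank. By Step 1, they keep this rank on $Z\cap F(x)$ for every $x\in X$. The new chain therefore always has exactly one recurrent class, and we may merge the blocks of $\mathcal R$.

When one block remains, $L\subseteq L_{\mathcal J}$. By (6), $\mu(x)$ is a positive multiple of $z^{\mathcal J}(x)$. The linear function $\tau$ that equals $1$ on $\mu(X)$ supplies the normalization. ∎

*Proof of Theorem 1.* Theorems 2 and 3 give (a)⇒(b). Theorem 3 and Lemma 2 give (b)⇒(a). Under (a), $\mathcal A$ is the space of affine functions of $\mu$, so Lemma 1 gives (c) with $f_j=\pi_j$.

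Assume (c). The affine hull of $\phi(X)$ has dimension $D$, and $\phi(X^\circ)$ is open in it by invariance of domain. Write $f_j(x)x_j=A_j(\phi(x))$, with $A_j$ affine on that hull.

Suppose that $f_j$ has a zero in $X^\circ$. Then $A_j$ vanishes on a nonempty open part of the hyperplane $\{|A_j|=0\}$, hence on all of it. So $A_j=|A_j|v$ for a fixed vector $v$, and $x_j=v$ on the nonempty open set where $f_j\ne0$. This is impossible.

After changes of sign, $(f_j)_j$ is therefore a reach function. Its sequence form is an affine image of $\phi$, so Lemma 1 shows that it is convex and has dimension exactly $D$. The affine map is thus invertible, and Theorem 3 gives (b). ∎

The hierarchy cannot be flattened. We prove the following in the supplementary material.

**Proposition 1.** *For every $n$, there is a convex reach function on $3^n$ binary decision points whose only possible hierarchy is a complete ternary tree of depth $n$.*

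## Application Domains

### Trees

Consider a decision tree in which interior strategies reach every decision point, and let $\phi$ be its sequence form. By (1), at interior $x$ and $v$,
$$\hat\ell_j(v)=\frac{\ell(v,x_{-j})-\ell(x)}{\pi_j(v,x_{-j})}.$$
Parts 1 and 4 of Corollary 1 now give the following.

**Corollary 2.** *For every sound rule on a tree there are constants $c_j>0$ such that, for all linear losses and interior strategies, the local loss at $j$ is $c_j$ times the counterfactual loss, up to an additive constant.*

### Finite processes with imperfect recall

A finite process is a tree of chance and decision nodes, with an outcome vector at each leaf. Decision nodes are labeled by decision points, and labels may repeat arbitrarily. The expected outcome $\phi$ is then a polynomial. In this case cycles add nothing.

**Theorem 4.** *An identifiable polynomial outcome map has a sound rule if and only if it is linear in the sequence form of a reach function satisfying
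$$\pi_k(x)=\nu_k+\sum_{j<k}\pi_j(x)\,p_{jk}(x_j)\tag{9}$$
for some ordering of $\mathcal J$, constants $\nu_k\ge0$, and linear functions $p_{jk}$ that are nonnegative on $X_j$.*

The proof is in the supplementary material. Equation (9) says that each decision set is scaled by a nonnegative affine function of the earlier sequence-form variables. This is a chain of *scaled extensions* (Farina et al. 2019), so that construction is complete for identifiable finite processes.

**Corollary 3.** *For an explicitly given identifiable finite process with simplex decision sets and rational data, the existence of a sound rule is decidable in polynomial time.*

*Proof.* Condition (c) is a linear-algebra question about the dependencies among $1$, $\phi_i$, $x_{j,a}$, and $\phi_ix_{j,a}$. Each is an explicit sum of monomials. Their dependencies form the kernel of their Gram matrix under the uniform distribution on $X$. We compute that matrix exactly from the moments on $\Delta_n$,
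$$\mathbb E\prod_av_a^{e_a}=\frac{(n-1)!\prod_ae_a!}{(n-1+\sum_ae_a)!}.\qquad∎$$

Local learning can be impossible even when every mixed strategy has a behavioral strategy with the same outcome. Suppose that two decisions are presented in a uniformly random order, and the later one is made only if the earlier one says "continue." Let $s,t$ be their continuation probabilities. Up to a factor of two, the expected uses of the two continue actions are
$$\phi(s,t)=(s+st,\ t+st).$$

**Observation 1.** *This map is a bijection from $[0,1]^2$ onto a convex set, so online gradient descent on outcomes (Zinkevich 2003) has regret $O(\sqrt T)$. Yet no local rule is sound.*

*Proof.* We have $\phi_1-\phi_2=s-t$. Along $s-t=\delta$, the smaller coordinate increases strictly from $0$ to $2(1-|\delta|)$. The image is the convex quadrilateral with vertices $(0,0),(1,0),(2,2),(0,1)$.

Suppose that $f=a+b\phi_1+c\phi_2$ satisfies $fs\in\mathcal A$. The coefficients of $s^2$ and $s^2t$ force $b=c=0$, and $s\notin\mathcal A$ forces $a=0$. Thus (c) fails. ∎

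### Separable losses with arbitrary weights

When all separable linear losses are allowed, no such gap exists.

**Corollary 4.** *Let $\pi$ be any reach function and $\phi=\mu$. Either $\pi$ comes from a nested Markov process and LRD applies, or every deterministic online algorithm, local or not, can be forced to incur linear regret.*

*Proof.* If $\pi$ is not convex, take $p\in\operatorname{conv}\mu(X)\setminus\mu(X)$. Let $g^t$ be the unit vector in the direction $\mu(x^t)-p$. Then
$$R^T\ge\sum_t\langle g^t,\mu(x^t)-p\rangle\ge T\operatorname{dist}(p,\mu(X)).\qquad∎$$

## Scope of the Converse

Theorem 1 assumes that outcomes are identifiable and that the rule depends only on the current round. The local regret minimizers themselves may have any memory. Neither assumption can be removed.

**Observation 2.** *The implication (a)⇒(b) fails without identifiability. It also fails if the local losses may depend on past rounds.*

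The examples are in the supplementary material. Memory does not help, however, if we ask for a guarantee of the LRD form
$$R^T(u)\le\sum_jw_j(u)\sum_{t\le T}\big(h_j^t(x_j^t)-h_j^t(u_j)\big)+o(T)$$
with fixed bounded weights $w_j\ge0$. To see this, feed such a rule the constant sequence $(\ell,x)$. The time averages of $h_j^t-h_j^t(x_j)$ have a uniformly convergent subsequence by the Arzelà–Ascoli theorem. The limits satisfy (2) with weights $w_j$, and so define a sound rule without memory.

## Conclusions and Future Research

We showed that, for identifiable outcomes and memoryless rules, the soundness of local regret minimization forces the reach weights, the regret bound, and the local losses of LRD for linear objectives at interior strategies. It does not force a tree. The exact class consists of nested Markov processes, and it reduces to chains of scaled extensions in the finite case.

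Two questions remain open. One is to characterize sound rules with memory. The other is to find an approximate converse, which could apply to lossy imperfect-recall abstractions.

## Supplementary Material

### Proof of Proposition 1

Give each decision point the actions $+$ and $-$. Take the complete ternary hierarchy $\mathcal T$ of depth $n$, and order the three parts of each node cyclically. Let $\alpha_P=\sum_{j\in P}z^P_{j,+}$. Move from $P$ to the next part at rate $\alpha_P$, and to the previous part at rate $\sum_{j\in P}z^P_{j,-}=1-\alpha_P$. Set $\tau(z)=|z|$.

A three-state chain without absorbing states has one recurrent class, so this is a nested Markov process. With indices modulo three, its stationary distributions are
$$\sigma_i\propto1-\alpha_{i+1}(1-\alpha_{i+2}).\tag{10}$$

Consider another nested process with the same reach function. Let $S$ be an internal node of its hierarchy whose parts are nodes of $\mathcal T$. We show that $S$ is a node of $\mathcal T$ with those same parts. Induction from the leaves then completes the proof.

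Let $P$ be a smallest part of $S$, and let $N$ be its parent in $\mathcal T$. Every part of $S$ is either a child of $N$ in $\mathcal T$ or disjoint from $N$. Play $+$ throughout the sibling after $P$, play $-$ throughout the sibling before $P$, and play uniformly elsewhere. By (10), $\mu_P=0$ and $\alpha_N=1/2$. Hence every decision point outside $N$ has positive reach.

The balance equation at $P$ in the other process now forces zero rate into $P$ from every part outside $N$, and those parts are playing uniformly. The same argument applies to each part of $S$ inside $N$. Irreducibility at the uniform strategy gives $S\subseteq N$.

If $S$ had only two parts, the ratio of their total reaches would depend only on $x_S$. By (10), it also depends on the third sibling. Hence $S=N$. ∎

### Proof of Theorem 4

Equations (9) impose $m$ independent affine constraints on $\mu(X)$. Lemmas 1 and 2 then give a sound rule.

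Conversely, Theorem 2 gives a convex reach function that is affine in $\phi$, hence polynomial on the affine hull of $X$. By Cramer's rule, $\pi_k(x)\det B(x)$ does not depend on $x_k$. Both factors are nonzero polynomials, so neither depends on $x_k$. This holds for all $k$, and so $\det B(x)$ is constant.

Fix $x^0$ and normalize the equations so that $B(x^0)=I$. Write $B(x)=I-N(x)$. Column $j$ of $N$ is an affine function of $x_j$ that vanishes at $x_j^0$, and $\det(I-N(x))=1$.

Draw an arc $j\to k$ whenever $N_{kj}$ is not identically zero. Suppose that there is a directed cycle, possibly a loop. A shortest one has no other arcs among its vertices. Setting $x_j=x_j^0$ off that cycle gives
$$\det(I-N(x))=1-\prod_{j\to k\text{ on the cycle}}N_{kj}(x_j),$$
which is not identically $1$. The graph is therefore acyclic. In a topological order,
$$\pi_k=b_k+\sum_{j<k}\pi_jN_{kj}(x_j).$$

It remains to make the coefficients nonnegative. Fix $k$ and process $j=k-1,\dots,1$. Subtract from the current coefficient of $\pi_j$ its minimum $c$ over $X_j$. Add back $c\pi_j$, expanded by the formula for $\pi_j$, which changes only the constant and earlier coefficients.

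At the end, each coefficient $p_{jk}$ is affine with minimum zero on $X_j$. It can be written as a linear function because $|x_j|=1$. The remaining constant $\nu_k$ is the value of $\pi_k$ at a strategy where all these coefficients vanish, so $\nu_k\ge0$. ∎

### Proof of Observation 2

*Without identifiability.* Let $X=\Delta_3$, and let $\phi$ be the Euclidean projection onto a disc in $X$. Condition (b) fails, since it would make $\phi(X)$ a polytope. We use the constraint reduction of Cutkosky and Orabona (2018). Let $e$ be the unit vector along $x-\phi(x)$, or zero if $x=\phi(x)$, and give the learner the linear local loss with gradient $g+\|g\|_2e$. For $p$ in the disc, $\langle e,\phi(x)-p\rangle\ge0$, and hence
$$\langle g+\|g\|_2e,\ x-p\rangle\ge\langle g,\phi(x)-p\rangle .$$
The rule is therefore sound.

*With memory.* Identify $\Delta_2$ with $[0,1]$ and let $\phi(s)=s^2$. This map is identifiable and violates (c), hence (b). We give the learner linear losses with slopes $h^t$. Define
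$$\rho_t(u)=\sum_{i\le t}h^i(s^i-u),\qquad M_t=\max_{0\le i\le t}\max_u\rho_i(u),$$
$$\Psi_t(u)=R^t(u)+(1+u)\big(M_t-\rho_t(u)\big)+\sqrt{t+1}\,u .$$
In round $t$, let $v$ maximize $\Psi_{t-1}$ and set $h^t=g^t(s^t+v)/(1+v)\in[-1,1]$.

We can write $M_{t-1}-\rho_{t-1}(u)=au+b(1-u)$ with $a,b\ge0$. As a function of $p=u^2$, the potential $\Psi_{t-1}$ is then an affine function plus $(a+\sqrt t)\sqrt p$. Hence $v>0$, and first-order optimality in $p$ gives
$$\Psi_{t-1}(u)\le\Psi_{t-1}(v)-\tfrac12\sqrt t\,(u-v)^2 .$$

The function $g^t((s^t)^2-u^2)-(1+u)h^t(s^t-u)$ vanishes at $u=v$ and is $5$-Lipschitz in $u$. It follows that
$$\max\Psi_t\le\max\Psi_{t-1}+2(M_t-M_{t-1})+13/\sqrt t .$$
Summing gives $R^T\le\max\Psi_T\le2M_T+26\sqrt T+1$. Sublinear local regret implies $M_T=o(T)$, so this rule is sound. ∎
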